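# Exact Two-layer ReLU Random Features for the Deep Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features for the Neural Tangent Kernel (NTK) of a deep ReLU network are commonly built by stacking random layers. We ask whether a single layer of ordinary ReLU neurons can do the same job if only its sampling distribution is changed. We prove that it can, with no approximation error in expectation. For every depth $L$, one explicit measure on the biases, independent of the input dimension, gives a two-layer ReLU network with exactly the Gaussian process kernel of the depth-$L$ network on the sphere. With explicit learning rates, the same network also has exactly its NTK. Earlier results either identify the function spaces only up to equivalence of norms, or replace ReLU by a specially designed activation. The main step is a complete monotonicity property of all iterates of the arc-cosine angle map. We also determine the cost of removing depth. At a small constant accuracy in high dimension, two-layer ReLU tangent kernels need width $\exp(\Theta(L^2))$, whereas stacked features need only polynomial width.

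## 1 Introduction

An infinitely wide neural network is described by two kernels. The neural network Gaussian process (NNGP) kernel gives its law at initialization, and the NTK governs its training (Daniely et al., 2016; Jacot et al., 2018; Lee et al., 2019). For ReLU networks, both are compositions and products of the arc-cosine kernels of Cho and Saul (2009).

Han et al. (2021) turn this recursion into a feature map. They stack $L$ layers of random Step and ReLU features and compress the tensor products between layers by sketching. They also modify the distribution from which a layer is sampled, in order to improve its concentration. In their construction, stacking determines which kernel is approximated, and the sampling distribution affects only the error.

In this paper we ask whether **the sampling distribution of one layer can produce the depth by itself**. We keep the ReLU activation and the Gaussian weights, and choose only the biases, scales and learning rates of the neurons. All of these enter the kernel through nonnegative coefficients, so the question is one of positivity.

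The answer is yes at every depth. We show that every layer's derivative kernel is, up to a constant, a positive mixture of kernels of single shifted Step neurons (Theorem 1). From this we construct one two-layer ReLU network that has both the NNGP kernel and the NTK of the deep network (Theorem 2). The two networks therefore have the same infinite-width prior and the same linearized training dynamics on every dataset on the sphere. The gradient of the two-layer network is an unbiased random feature map for the deep NTK at every width.

Furthermore, we identify what stacking does achieve. Our features reach constant accuracy with $\exp(O(L^2))$ neurons (Theorem 3). In dimension $d\ge L^2$, every two-layer ReLU tangent kernel needs $\exp(\Omega(L^2))$ neurons, whatever the distribution of its parameters (Theorem 4). Thus stacking is unnecessary for representing these kernels, but it reduces the required width from $\exp(\Theta(L^2))$ to a polynomial in $L$.

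**Related works.** Geifman et al. (2020), Chen and Xu (2021) and Bietti and Bach (2021) showed that deep and shallow ReLU NTKs on the sphere have the same eigenvalue decay and, up to a parity restriction, the same function space. These results give equivalence of norms, which does not imply equality of predictors. Exact equality is known when the activation may be changed. Building on Daniely et al. (2016), Simon et al. (2022) realize any dot-product kernel with nonnegative Taylor coefficients as either the NNGP kernel or the NTK of a two-layer network, using an activation defined by a Hermite series. We keep ReLU and match both kernels at once. Zandieh et al. (2021) give further approximate feature maps for the deep NTK.

Shifted Step kernels were studied by Cho and Saul (2011). Chun and Lee (2023) studied shifted ReLU kernels and observed a tradeoff between sparse activity and depth, and Theorem 2 can be read as an exact form of such a tradeoff. Lemma 1 is a spherical analogue of a criterion of Gneiting (1999) for scale mixtures of Euclid's hat. Our lower bound adapts Nazarov's estimate for the surface area of a polytope, as presented by Klivans et al. (2008).

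## 2 Preliminaries

**Notations.** Inputs $x,x'\in\mathbb R^d$ are unit vectors. We use four equivalent coordinates,

$$t=\langle x,x'\rangle=\cos\theta,\qquad s=\tan^2\frac\theta2=\frac{1-t}{1+t},\qquad \tau=\frac{1+t}2=\frac1{1+s},$$

with $\theta\in[0,\pi]$. For a kernel $k(t)$, we write $k'=dk/dt$ and $Dk=-dk/d\theta=k'\sin\theta$. We set $\mathrm{Step}(u)=\mathbf 1[u>0]$. The symbol $\doteq$ denotes equality up to an additive constant, and $c,C$ are positive absolute constants.

### 2.1 Kernels of Deep ReLU Networks

The arc-cosine kernels are

$$\kappa_0(t)=1-\frac\theta\pi,\qquad \kappa_1(t)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$

Both have nonnegative Taylor coefficients in $t$, and $\kappa_1'=\kappa_0$. As in Han et al. (2021), we consider a fully-connected ReLU network with $L$ hidden layers and no biases. Its NNGP kernel $\Sigma_L$ and its NTK $\Theta_L$ satisfy

$$\Sigma_0=\Theta_0=t,\qquad \Sigma_\ell=\kappa_1(\Sigma_{\ell-1}),\qquad \Theta_\ell=\Sigma_\ell+\Theta_{\ell-1}\,\kappa_0(\Sigma_{\ell-1}).$$

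Unrolling the recursion gives

$$\Theta_L=\sum_{\ell=0}^L\Sigma_\ell Q_\ell,\qquad Q_\ell:=\prod_{j=\ell}^{L-1}\kappa_0(\Sigma_j).\tag{1}$$

In particular, $\Theta_L(1)=L+1$. We write $\theta_\ell=\arccos\Sigma_\ell$ for the angle after $\ell$ layers.

### 2.2 Completely Monotone Functions

Let $\mathcal C$ be the class of completely monotone functions of $s\in(0,\infty)$. By Bernstein's theorem, these are the Laplace transforms of nonnegative measures on $[0,\infty)$. Let $\mathcal L$ be the class of functions $f$ with $-\partial_sf\in\mathcal C$. We use the following standard facts (Schilling et al., 2012).

- The class $\mathcal C$ is closed under sums, products and pointwise limits.
- Every nonnegative function in $\mathcal L$ belongs to $\mathcal C$.
- If $f\in\mathcal L$, then $e^f\in\mathcal C$.

For $p>0$, the function $\tau^p$ is the Laplace transform of $e^{-\lambda}\lambda^{p-1}/\Gamma(p)$. Moreover,

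$$\kappa_0=\frac2\pi\arcsin\sqrt\tau=\frac2\pi\sum_{j\ge0}c_j\tau^{j+1/2},\qquad c_j=\frac{\binom{2j}{j}}{4^j(2j+1)},\qquad -\partial_s\kappa_1=2\tau^2\kappa_0.\tag{2}$$

Hence $\kappa_0,\kappa_1\in\mathcal C$. Since $\kappa_1$ has nonnegative Taylor coefficients, $\Sigma_\ell\in\mathcal C$ for all $\ell\ge1$.

## 3 Exact NTK Random Features via Shifted Neurons

For a threshold $b\ge0$ and $w\sim\mathcal N(0,I_d)$, define

$$S_b(t)=\mathbb E\big[\mathrm{Step}(\langle w,x\rangle-b)\,\mathrm{Step}(\langle w,x'\rangle-b)\big],$$

$$R_b(t)=\mathbb E\big[\mathrm{ReLU}(\langle w,x\rangle-b)\,\mathrm{ReLU}(\langle w,x'\rangle-b)\big].$$

These kernels do not depend on $d$, and both vanish at $t=-1$. The formula for differentiating a Gaussian expectation in the correlation (Plackett, 1954; Price, 1958) gives

$$R_b'=S_b,\qquad DS_b=\frac1{2\pi}e^{-b^2/(2\tau)}=\frac1{2\pi}e^{-b^2/2}e^{-sb^2/2}.\tag{3}$$

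Mixing over thresholds is therefore a Laplace transform in $s$.

**Lemma 1.** *Let $k$ be continuous on $[-1,1]$ and continuously differentiable in the interior. There is a nonnegative measure $\nu_k$ on $[0,\infty)$ with $k=k(-1)+\int S_b\,\nu_k(db)$ if and only if $Dk\in\mathcal C$. This measure is unique. If in addition $Dk=\sum_{j\ge0}\gamma_j\tau^{j/2}$ for small $\tau$, then*

$$\nu_k=2\pi\gamma_0\,\delta_0+2\pi\sum_{j\ge1}\frac{2^{1-j/2}\gamma_j}{\Gamma(j/2)}\,b^{j-1}\,db,\tag{4}$$

*and the series is an entire function of $b$.*

The proof of Lemma 1 is in Appendix B.1. Formula (4) gives a signed candidate measure for each kernel that we need. The difficulty is to prove that it is nonnegative, and our first theorem supplies this.

**Theorem 1.** *For every $\ell\ge0$, the derivative $d\theta_\ell/d\theta$ is a completely monotone function of $\tan^2(\theta/2)$. Equivalently, $\kappa_0(\Sigma_\ell)$ is a constant plus a nonnegative mixture of the kernels $S_b$.*

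The proof of Theorem 1 is in Appendix A.1. The closure properties of $\mathcal C$ do not give a direct induction, because $d\theta_1/d\theta$ has a negative Taylor coefficient in $t$. We instead factor this derivative in the complex plane and transfer its negative terms between adjacent layers by a telescoping sum.

We can now state the main result.

**Theorem 2.** *For every $L\ge1$ there are a nonnegative measure $\nu$ on $[0,\infty)$ and a function $r\ge0$, depending only on $L$, such that for all $t\in[-1,1]$,*

$$\Sigma_L(t)=\Sigma_L(-1)+\int R_b(t)\,\nu(db),\tag{5}$$

$$\Theta_L(t)=\Theta_L(-1)+\int\big[L\,R_b(t)+(t+r(b))\,S_b(t)\big]\,\nu(db).\tag{6}$$

*Both constants are nonnegative, and (5) determines $\nu$ uniquely. The measures $\nu$ and $r\nu$ are given by (4) with $k=\Sigma_L'$ and $k=\Theta_L-t\Sigma_L'-L\Sigma_L$, respectively.*

The proof of Theorem 2 is in Appendix A.2. For $L=1$ it gives $\nu=2\delta_0$ and $r=0$, which recovers the features of Cho and Saul (2009). For $L=2$, the expansions at $b=0$ are

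$$\nu=\delta_0+\Big(\frac{64}{3\pi^2}\sqrt{\frac2\pi}\,b^2+O(b^4)\Big)db,\qquad r(b)=\frac{b^2}3+O(b^4).$$

To sample neurons, put $W(b)=L\,R_b(1)+(1+r(b))S_b(1)$ and $Z=L+1-\Theta_L(-1)$. By (6) at $t=1$, the measure $W\nu/Z$ is a probability distribution.

> **Algorithm 1: Single-layer Random Features for the Depth-$L$ NTK**
>
> 1. **Input:** unit vector $x$, depth $L$, width $m$.
> 2. For $j=1,\dots,m$, independently draw $w_j\sim\mathcal N(0,I_d)$ and $b_j\sim W\nu/Z$. Use the same draws for all inputs.
> 3. Set $\rho_j=\sqrt{Z/W(b_j)}$ and $u_j=\langle w_j,x\rangle-b_j$.
> 4. Set $\phi_j(x)=\rho_j\big[\sqrt L\,\mathrm{ReLU}(u_j),\ \mathrm{Step}(u_j)\,x,\ \sqrt{r(b_j)}\,\mathrm{Step}(u_j)\big]$.
> 5. **Return** $\Phi(x)=\big[\sqrt{\Theta_L(-1)},\ \phi_1(x)/\sqrt m,\ \dots,\ \phi_m(x)/\sqrt m\big]$.

Equation (6) says that $\mathbb E\langle\Phi(x),\Phi(x')\rangle=\Theta_L(t)$ for every $m$.

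These features come from the two-layer network

$$f(x)=a_0+\frac1{\sqrt m}\sum_{j=1}^m a_j\rho_j\,\mathrm{ReLU}(\langle w_j,x\rangle-b_j),$$

where $a_0\sim\mathcal N(0,\Sigma_L(-1))$ and $a_1,\dots,a_m$ are independent random signs. Give $w_j$, $a_j$, $b_j$ and $a_0$ the learning rates $1$, $L$, $r(b_j)$ and $\Theta_L(-1)$, respectively. The rates and the scales $\rho_j$ are fixed at initialization. The tangent kernel of $f$ is then $\langle\Phi(x),\Phi(x')\rangle$, and it converges to $\Theta_L$ by the law of large numbers. By (5) and the central limit theorem, the values of $f$ on any finite set converge to a Gaussian vector with covariance $\Sigma_L$.

These two limits determine the linearized training dynamics (Lee et al., 2019), which therefore agree with those of the deep network. We make no claim about the distance between the finite network and its linearization.

## 4 Width of the Two-layer Representation

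### 4.1 Upper Bound for the Proposed Features

Algorithm 1 uses thresholds as large as order $L$, and such neurons are active with probability $\exp(-\Theta(L^2))$. This governs the width.

**Theorem 3.** *Let $L\ge1$, $\varepsilon,\delta\in(0,1)$ and $m\ge\exp\big(CL^2/(\varepsilon\delta)^2\big)$. For any unit vectors $x,x'$ in any dimension, the output of Algorithm 1 satisfies*

$$\Pr\big(|\langle\Phi(x),\Phi(x')\rangle-\Theta_L(t)|\le\varepsilon(L+1)\big)\ge1-\delta.$$

The proof of Theorem 3 is in Appendix A.3. We have not optimized the dependence on $\varepsilon$ and $\delta$.

### 4.2 Lower Bound for All Two-layer ReLU Networks

Write $u_j(x)=\langle w_j,x\rangle-b_j$, where now $w_j\in\mathbb R^d$ and $b_j\in\mathbb R$ are arbitrary. The NNGP and tangent kernels of a width-$m$ two-layer ReLU network, with any scales and learning rates for its neurons, have the form

$$\widehat K(x,x')=A_0+\sum_{j=1}^m\Big[A_j\,\mathrm{ReLU}(u_j(x))\,\mathrm{ReLU}(u_j(x'))+(B_jt+C_j)\,\mathrm{Step}(u_j(x))\,\mathrm{Step}(u_j(x'))\Big]\tag{7}$$

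with $A_j,B_j,C_j\ge0$.

**Theorem 4.** *Let $L\ge8$, $d\ge3$ and $m\ge2$, and let the parameters in (7) have any joint distribution. Suppose that every pair of unit vectors $x,x'$, possibly equal, satisfies*

$$\Pr\big(|\widehat K(x,x')-\Theta_L(t)|\le(L+1)/40\big)\ge3/4.$$

*Then $m\ge\exp(c\min\{L^2,d\})$.*

The proof of Theorem 4 is in Appendix A.4. For $d\ge L^2$, Theorems 3 and 4 show that the optimal width at this accuracy is $\exp(\Theta(L^2))$. The stacked features of Han et al. (2021, Theorem 1) meet the same requirement with a number of neurons polynomial in $L$, in every dimension.

## 5 Conclusion

On the sphere, the NNGP kernel and the NTK of a deep ReLU network are exactly those of one two-layer ReLU network. Depth is encoded in its biases, scales and learning rates. The representation depends on rarely active neurons, and in high dimension no two-layer ReLU tangent kernel avoids the resulting cost. This gives a rigorous reason to stack layers when building NTK features from Step and ReLU neurons.

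## A Proof of Theorems

### A.1 Proof of Theorem 1

Since $D[\kappa_0(\Sigma_\ell)]=\pi^{-1}d\theta_\ell/d\theta$, the two statements are equivalent by Lemma 1. Define

$$g(t):=\frac{d\theta_1}{d\theta}=\frac{\kappa_0\sqrt{1-t^2}}{\sqrt{1-\kappa_1^2}},\qquad G:=\log\frac g{1+t},\qquad \Lambda:=\log(1+\kappa_1),$$

and put $U:=G+\Lambda+\frac3{16}(t-\kappa_1)$. The proof rests on three claims.

**Claim 1.** $\log g\in\mathcal L$.

**Claim 2.** $\log g+\Lambda-\frac3{16}\kappa_1\in\mathcal L$.

**Claim 3.** *On $(-1,1)$, the functions $\exp(G+\frac3{16}t)$ and $\exp U$ are power series in $t$ with nonnegative coefficients.*

The case $\ell=0$ is trivial, and Claim 1 settles $\ell=1$. Let $\ell\ge2$. The chain rule gives $d\theta_\ell/d\theta=\prod_{j=0}^{\ell-1}g(\Sigma_j)$, and $\log g(\Sigma_j)=\Lambda(\Sigma_{j-1})+G(\Sigma_j)$ for $j\ge1$. Therefore

$$\log\frac{d\theta_\ell}{d\theta}=\Big[\log g+\Lambda-\tfrac3{16}\kappa_1\Big](t)+\sum_{j=1}^{\ell-2}U(\Sigma_j)+\Big[G(\Sigma_{\ell-1})+\tfrac3{16}\Sigma_{\ell-1}\Big],$$

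because the terms with coefficient $3/16$ telescope. The exponential of the first bracket is in $\mathcal C$ by Claim 2. For $j\ge1$, the function $\Sigma_j$ is in $\mathcal C$ and takes values in $[0,1)$ when $s>0$. By Claim 3, the exponentials of the remaining terms are also in $\mathcal C$, and so is the product. ∎

All three claims follow from one integral representation. For $y=\cosh\eta$ with $\eta>0$, put $v=(\eta y-\sinh\eta)/\pi>0$ and define

$$\pi\xi(y)=\arctan\frac\eta\pi-\frac12\arctan\frac v{y-1}-\frac12\arctan\frac v{y+1},$$

$$\pi\zeta(y)=\arctan\frac v{y+1},\qquad \pi\zeta(-y)=-\arctan v.$$

**Lemma 2.** *There is a point $t_0$ in the upper half-plane such that, with $q(t)=(1-t/t_0)(1-t/\bar t_0)$, the following hold on $(-1,1)$:*

$$G\doteq-\tfrac12\log q+\int_1^\infty\xi(y)\Big(\frac1{y-t}-\frac1y\Big)dy,\qquad \Lambda\doteq\log q+\int_{|y|>1}\zeta(y)\Big(\frac1{y-t}-\frac1y\Big)dy.\tag{8}$$

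*Moreover,*

$$\frac23\cdot\frac{\tanh\eta}{\pi^2+\eta^2}\le\xi\le\frac1{\pi^2}.\tag{9}$$

*Writing $(1-t_0)/(1+t_0)=-\alpha-i\beta$, we have*

$$\alpha\ge\tfrac43,\qquad 0<\beta\le0.878,\qquad \alpha-0.1\ge1.5\beta,\qquad |t_0|\ge2.64.\tag{10}$$

The proof of Lemma 2 is in Appendix B.2.

To express (8) in the variable $s$, substitute $z=(y-1)/(y+1)$. This maps $y>1$ onto $0<z<1$ and $y<-1$ onto $z>1$. We keep the names $\xi,\zeta$ in the new variable. Direct calculation gives

$$\Big(\frac1{y-t}-\frac1y\Big)dy=\Big(\frac1{z+s}-\frac1{z+1}\Big)dz,\qquad \log q\doteq2\log\tau+\log\big((s+\alpha)^2+\beta^2\big).\tag{11}$$

In particular,

$$\log g\doteq-\tfrac12\log\big((s+\alpha)^2+\beta^2\big)+\int_0^1\frac{\xi}{z+s}\,dz.\tag{12}$$

#### A.1.1 Proof of Claim 1

By (12), the function $-\partial_s\log g$ is the Laplace transform of

$$e^{-\alpha\lambda}\cos\beta\lambda+\lambda\int_0^1\xi\,e^{-\lambda z}dz.$$

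This is nonnegative when $\beta\lambda\le\pi/2$. Suppose that $u:=\beta\lambda-\pi/2>0$. Then $\lambda>1.78$ by (10), and

$$-e^{-\alpha\lambda}\cos\beta\lambda\le u\,e^{-1.5(u+\pi/2)}e^{-0.1\lambda}\le\tfrac23e^{-1-3\pi/4}e^{-0.1\lambda}<0.024\,e^{-0.1\lambda}.$$

The lower bound in (9) is unimodal, since its derivative has the sign of the decreasing function $\pi^2+\eta^2-\eta\sinh2\eta$. It equals $0.0372\ldots$ at $z=0.1$, where $y=11/9$. It equals $0.0363\ldots$ at $z=0.8$, where $y=9$. Thus $\xi\ge0.036$ for $z\in[0.1,0.8]$, and

$$\lambda\int_0^1\xi\,e^{-\lambda z}dz\ge0.036\,(1-e^{-0.7\lambda})\,e^{-0.1\lambda}>0.025\,e^{-0.1\lambda}.$$

The sum is therefore positive. ∎

#### A.1.2 Proof of Claim 2

By (8), (11) and (12), the function $-\partial_s(\log g+\Lambda)$ is the Laplace transform of

$$J(\lambda)=2e^{-\lambda}-e^{-\alpha\lambda}\cos\beta\lambda+\lambda\int_0^1(\xi+\zeta)e^{-\lambda z}dz+\lambda\int_1^\infty\zeta\,e^{-\lambda z}dz.$$

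We first bound $\xi+\zeta$ for $z<1$. Since $\arctan$ is 1-Lipschitz,

$$\pi(\xi+\zeta)\ge\arctan\frac\eta\pi-\frac v{\sinh^2\eta}.$$

We have $\pi v=\int_0^\eta u\sinh u\,du\le\frac13\eta^2\sinh\eta$ and $\sinh\eta\ge\eta(1+\eta^2/\pi^2)$. Hence

$$\frac v{\sinh^2\eta}\le\frac13\cdot\frac{\eta/\pi}{1+\eta^2/\pi^2}\le\frac13\arctan\frac\eta\pi.$$

Comparing derivatives gives $\arctan(\eta/\pi)\ge\frac2\pi\tanh(\eta/2)=\frac2\pi\sqrt z$. It follows that $\xi+\zeta\ge4\sqrt z/(3\pi^2)$.

Put $\omega_k=\lambda^k/\Gamma(k+3/2)$. Expanding $e^{\lambda(1-z)}$ and evaluating the beta integrals gives

$$\lambda\int_0^1\sqrt z\,e^{-\lambda z}dz=\Gamma(3/2)\,e^{-\lambda}\sum_{k\ge1}\omega_k.$$

Since $\alpha\ge1$ and $\zeta\ge-1/2$, we conclude that

$$e^\lambda J(\lambda)\ge\frac12+0.1197\sum_{k\ge1}\omega_k.\tag{13}$$

Next, by (2), the function $-\frac3{16}\partial_s\kappa_1$ is the Laplace transform of $J_1$, where

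$$e^\lambda J_1(\lambda)=\frac3{4\pi}\sum_{j\ge0}c_j\frac{\lambda^{j+3/2}}{\Gamma(j+5/2)}.$$

The term $j=0$ is at most $0.18\lambda^{3/2}$. For $j\ge1$ we use

$$\frac{\lambda^{j+3/2}}{\Gamma(j+5/2)}=\sqrt{(j+5/2)\,\omega_{j+1}\omega_{j+2}}.$$

By the AM–GM inequality, the $j$-th term is at most $d_j(\omega_{j+1}+\omega_{j+2})$, with $d_j=\frac3{8\pi}c_j\sqrt{j+5/2}$. The sequence $d_j$ is decreasing, $d_1<0.0373$ and $d_2<0.019$. After subtracting these terms from (13), every $\omega_k$ still has a positive coefficient. Keeping only $k\le3$ gives

$$e^\lambda(J-J_1)\ge\tfrac12+0.09\lambda+0.024\lambda^2+0.0054\lambda^3-0.18\lambda^{3/2}.$$

Finally, AM–GM gives $\frac12+0.0054\lambda^3\ge0.10\lambda^{3/2}$ and $0.09\lambda+0.024\lambda^2\ge0.09\lambda^{3/2}$. Hence $J\ge J_1$. ∎

#### A.1.3 Proof of Claim 3

By Lemma 2, $G$ and $U$ are analytic in the unit disk. Write $G_j,U_j$ for their Taylor coefficients. We compute the first four from

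$$G=\log\kappa_0-\operatorname{artanh}t-\tfrac12\log(1-\kappa_1)-\tfrac12\Lambda,$$

using $\kappa_1=\frac1\pi+\frac t2+\frac{t^2}{2\pi}+\frac{t^4}{24\pi}+O(t^6)$ and $\kappa_0=\kappa_1'$. They are rational functions of $\pi$, shown here to five decimal places.

| | $t$ | $t^2$ | $t^3$ | $t^4$ |
|---|---|---|---|---|
| $\log\kappa_0$ | 0.63662 | −0.20264 | 0.19211 | −0.10861 |
| $-\log(1-\kappa_1)$ | 0.73347 | 0.50246 | 0.30278 | 0.24467 |
| $\Lambda$ | 0.37927 | 0.04880 | −0.02760 | 0.01497 |
| $G$ | −0.18628 | 0.02419 | 0.02396 | 0.00624 |
| $U$ | 0.28674 | 0.04315 | −0.00364 | 0.01872 |

Now let $j\ge5$, and define

$$p_j=\int_1^\infty\xi\,y^{-j-1}dy,\qquad e_j=\frac1\pi\int_1^\infty v\,y^{-j-1}dy,\qquad I_j=\int_0^\infty\cosh^{-j}\eta\,d\eta.$$

Recall that $I_1=\pi/2$, $I_2=1$ and $I_{k+2}=\frac k{k+1}I_k$. By (9) and $\pi^2+\eta^2\le\pi^2y$,

$$p_j\ge\frac2{3\pi^2}(I_{j+1}-I_{j+3})=\frac{2I_{j+1}}{3\pi^2(j+2)}.$$

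Since $d(\pi v)/dy=\eta$ and $d\eta/dy=1/\sinh\eta$, two integrations by parts give

$$e_j=\frac{I_{j-1}}{\pi^2j(j-1)}=\frac{I_{j+1}}{\pi^2(j-1)^2}.$$

From $\kappa_1''=1/(\pi\sqrt{1-t^2})$, the $j$-th coefficient of $\kappa_1$ is $2e_j$ for even $j$ and zero for odd $j$. The integral for $\Lambda$ in (8) has $j$-th coefficient

$$\frac1\pi\int_1^\infty\Big(\arctan\frac v{y+1}+(-1)^j\arctan v\Big)y^{-j-1}dy.$$

This is nonnegative for even $j$ and at least $-e_j$ for odd $j$. The $j$-th coefficient of $\frac12\log q$ has absolute value at most $|t_0|^{-j}/j$. For either parity, we obtain

$$j\min\{G_j,U_j\}\ge j(p_j-e_j)-2.64^{-j}\ge\frac{I_{j+1}}{\pi^2}\Big[\frac{2j}{3(j+2)}-\frac j{(j-1)^2}\Big]-2.64^{-j}.$$

At $j=5$ we have $I_6=8/15$, and the first term on the right exceeds $0.0088$. In comparison, $2.64^{-5}+5^{-5}<0.0082$. The bracket increases with $j$, and $I_{j+2}\ge I_{j+3}\ge I_{j+1}/2$. By induction, $\min\{G_j,U_j\}\ge5^{-j}/j$ for all $j\ge5$.

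Together with the table, this shows that all nonconstant coefficients of $G+\frac3{16}t$ are nonnegative. The first assertion follows.

The only negative nonconstant coefficient of $U$ is $U_3$. As Lévy (1937) observed, exponentiation can absorb such a term. Here we use the identity

$$\log\Big(1+\frac t5+\frac{t^2}{25}\Big)=\log\Big(1-\frac{t^3}{125}\Big)-\log\Big(1-\frac t5\Big).$$

Its $j$-th coefficient is at most $5^{-j}/j$, and its third coefficient is $-2/375<U_3$. Subtracting it from $U$ leaves only nonnegative nonconstant coefficients. Hence $e^U$ is the product of $1+t/5+t^2/25$ and a series with nonnegative coefficients. ∎

### A.2 Proof of Theorem 2

Let $\mathcal S$ be the class of nonnegative kernels $k$ with $Dk\in\mathcal C$. Since $-\partial_sk=Dk/(\sqrt s\,(1+s))$, we have $\mathcal S\subset\mathcal C$. The product rule then shows that $\mathcal S$ is closed under products. By Theorem 1, every $Q_\ell$ is in $\mathcal S$.

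The chain rule gives $\Sigma_L'=Q_0$, and $Q_0(-1)=0$. Lemma 1 therefore provides $\nu\ge0$ with

$$\Sigma_L'=\int S_b\,\nu(db).\tag{14}$$

Integrating from $-1$ and using (3) proves (5). Conversely, (5) implies (14), so $\nu$ is unique.

Let $M=\Theta_L-t\Sigma_L'-L\Sigma_L$. By (1), $M=\sum_{\ell=1}^L(\Sigma_\ell Q_\ell-\Sigma_L)$. Since $\Sigma_\ell'Q_\ell=\Sigma_L'$ for every $\ell$, differentiation leaves

$$DM=\sum_{\ell=1}^{L-1}\Sigma_\ell\,DQ_\ell\in\mathcal C.\tag{15}$$

Lemma 1 gives $M=M(-1)+\int S_b\,\mu(db)$ with $\mu\ge0$. Adding $t$ times (14) and $L$ times (5) proves (6), with $\mu$ in place of $r\nu$. The constant $\Sigma_L(-1)$ is nonnegative, and so is $\Theta_L(-1)=\sum_{\ell\ge1}\Sigma_\ell(-1)Q_\ell(-1)$.

It remains to show that $\mu$ has a density $r$ with respect to $\nu$. For $L=1$ we have $\mu=0$, so let $L\ge2$. The functions $\kappa_0$ and $\Sigma_1$ are entire in $\theta$, and $\Sigma_\ell(-1)\in[0,1)$ for $\ell\ge1$. Hence $Q_0$ and $M$ are analytic at $\theta=\pi$. As $\theta=\pi-2\arcsin\sqrt\tau$, formula (4) applies to both measures.

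Each $DQ_\ell$ with $\ell\ge1$ contains the factor $g$, which vanishes at $t=-1$. Thus $\mu$ has no atom and is absolutely continuous. Since $g(1)=1$, the function $DQ_0$ equals $L/\pi$ at $\theta=0$. It equals $Q_1(-1)/\pi\le1/\pi$ at $\theta=\pi$, so it is not constant. The entire density of $\nu$ is therefore not identically zero, and its zeros are isolated. Hence $\mu\ll\nu$. ∎

### A.3 Proof of Theorem 3

Let $T(b)=S_b(1)$ be the standard Gaussian tail. By log-concavity, $T(b+u)\le2T(b)T(u)$ for $b,u\ge0$. Consequently,

$$T(b+1)\le R_b(1)=\int_0^\infty2u\,T(b+u)\,du\le T(b).$$

Letting $\theta\to0$ in $DQ_0$ and $DM$, and using (3) and (15), gives

$$\int e^{-b^2/2}\,\nu(db)=2L,\qquad\int e^{-b^2/2}\,\mu(db)=L(L-1).$$

Put $Y_j=\langle\phi_j(x),\phi_j(x')\rangle$ and $B=16L/(\varepsilon\delta)$. We split the average of the $Y_j$ according to whether $b_j>B$.

For large thresholds, we use $\mathbb E[\|\phi_j(x)\|^2\mid b_j]=Z$ and $T(b)\le e^{-b^2/2}/(b\sqrt{2\pi})$. These give

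$$\mathbb E\big[|Y_j|\mathbf 1_{b_j>B}\big]\le\int_{b>B}W\,d\nu\le\frac{2L(L+1)+L(L-1)}{B\sqrt{2\pi}}\le\frac{2L(L+1)}B.$$

By Markov's inequality, this part deviates from its mean by more than $\varepsilon(L+1)/2$ with probability at most $\delta/2$.

For $b_j\le B$, we have $\|\phi_j(x)\|^2\le Z(1+\langle w_j,x\rangle^2)/T(B+1)$. Hence

$$\mathbb E\big[Y_j^2\mathbf 1_{b_j\le B}\big]\le\frac{6(L+1)^2}{T(B+1)^2}.$$

Chebyshev's inequality gives the same deviation bound for this part once $m\ge48/(\varepsilon^2\delta\,T(B+1)^2)$. This threshold is $\exp(O(B^2))$. ∎

### A.4 Proof of Theorem 4

We use the following lemma, proved in Appendix B.3.

**Lemma 3.** *Let $d\ge3$ and $2\le m\le e^{d/32}$, and let $E$ be a union of at most $m$ spherical caps. For a uniformly random pair of unit vectors at angle $\theta$, the probability that exactly one lies in $E$ is at most $C\theta\sqrt{\log m}$.*

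We may assume that $m\le e^{d/32}$.

We first bound the deep kernel at angle $1/L$. We have $\theta_1\le\theta$, because $\kappa_1(t)\ge t$. For $\theta\le\pi/2$ this implies $g\ge\kappa_0$, and so $\theta_1\ge\theta-\theta^2/(2\pi)$. Starting from $\theta=1/L$, we get

$$\theta_\ell\ge\frac1L\Big(1-\frac1{2\pi}\Big)\ge\frac\pi{4L}\qquad(\ell\le L).$$

By (1) and the inequality $e^{-u/4}\le1-0.22u$ on $[0,1]$,

$$\Theta_L(\cos(1/L))\le\sum_{k=0}^Le^{-k/(4L)}\le0.89(L+1).$$

Draw $x,x'$ uniformly at angle $1/L$, independently of $\widehat K$. With probability at least $1/4$, all three entries of $\widehat K$ on this pair have error at most $(L+1)/40$. On this event,

$$\widehat K(x,x)+\widehat K(x',x')-2\widehat K(x,x')\ge0.12(L+1).\tag{16}$$

We now convert $\widehat K$ into a random union of caps. On pairs $(j,u)$ with $u\ge0$, define

$$\omega=\sum_{j=1}^m\delta_j\otimes\big[(B_j+C_j)\delta_0+2A_ju\,du\big],\qquad H(x)=\{(j,u):u_j(x)>u\}.$$

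Then $\omega(H(x))=\widehat K(x,x)-A_0$, which is at most $1.025(L+1)$ on the event above, and likewise for $x'$. Since $(p-p')^2\le|p^2-p'^2|$ for $p,p'\ge0$, the left side of (16) is at most

$$\omega\big(H(x)\triangle H(x')\big)+\|x-x'\|^2\,\omega(H(x)).$$

As $\|x-x'\|^2\le1/64$, it follows that $\omega(H(x)\triangle H(x'))\ge0.1(L+1)$.

Given $\widehat K$, draw a Poisson process $\Pi$ with intensity $\omega/(L+1)$, independently of $x,x'$. Let $E$ be the set of unit vectors $p$ for which $H(p)$ meets $\Pi$. For each $j$, only the point of $\Pi$ with the smallest $u$ matters. Thus $E$ is a union of at most $m$ caps.

On the event above, one of the two set differences has measure at least $0.05(L+1)$, say $H(x')\setminus H(x)$. The conditional probability that $x\notin E$ and $x'\in E$ is then at least $e^{-1.025}(1-e^{-0.05})>0.016$. So $E$ separates the pair with probability at least $0.004$. Lemma 3 gives $0.004\le C\sqrt{\log m}/L$, which proves the theorem. ∎

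## B Proof of Lemmas

### B.1 Proof of Lemma 1

By (3), the identity $S_b(-1)=0$ and Tonelli's theorem, the representation of $k$ is equivalent to

$$Dk=\frac1{2\pi}\int e^{-sb^2/2}\,e^{-b^2/2}\,\nu_k(db).$$

Substitute $\lambda=b^2/2$. Bernstein's theorem gives the criterion, and uniqueness of Laplace transforms gives uniqueness.

The coefficients $\gamma_j$ grow at most geometrically, so the series in (4) is entire. For small $\tau$ it can be integrated termwise, with absolute convergence, using

$$\int_0^\infty b^{j-1}e^{-b^2/(2\tau)}db=2^{j/2-1}\Gamma(j/2)\,\tau^{j/2}.$$

The signed measure (4) thus has the same transform as $\nu_k$ for all large $s$, and the two coincide. ∎

### B.2 Proof of Lemma 2

**Integral representation.** Let $\Omega=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. Suppose that $f$ is analytic in $\Omega$, real on $(-1,1)$, and has bounded imaginary part. The Poisson formula for $\operatorname{Im}f$ in the upper half-plane gives the classical representation

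$$f(t)=f(0)+\frac1\pi\int_{|y|>1}\operatorname{Im}f(y+i0)\Big(\frac1{y-t}-\frac1y\Big)dy.\tag{17}$$

The map $t=\cos\theta$ identifies $\Omega$ with the strip $0<\operatorname{Re}\theta<\pi$. Hence $\kappa_0$ and $\kappa_1$ are analytic in $\Omega$, and $\operatorname{Re}\kappa_0>0$ there. The function

$$h(t):=\frac{1-\kappa_1(t)}{1-t}=\int_0^1\kappa_0\big(t+u(1-t)\big)\,du$$

also has positive real part. For $y=\cosh\eta$, the boundary values from above are as follows.

| | $t=y$ | $t=-y$ |
|---|---|---|
| $\kappa_0$ | $1+i\eta/\pi$ | $i\eta/\pi$ |
| $1+\kappa_1$ | $1+y+iv$ | $1-iv$ |
| $h$ | $1+iv/(y-1)$ | $(1+iv)/(1+y)$ |

As $t\to\infty$ in the closed upper half-plane,

$$1+\kappa_1(t)=(1+o(1))\,\frac{it\log|t|}{\pi}.$$

Along the real axis, $1+\kappa_1$ stays in the right half-plane, and its argument passes from $-\pi/2$ to $\pi/2$. Along a large upper semicircle, its argument increases by $\pi+o(1)$. By the argument principle, it has exactly one zero $t_0$ in the upper half-plane, and this zero is simple.

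It follows that $(1+\kappa_1)/q$ has no zeros in $\Omega$. Its argument is bounded, by continuity up to the real axis and the asymptotic formula. Since $q>0$ on the real axis, its boundary argument is $\pi\zeta$. Applying (17) to its logarithm gives the formula for $\Lambda$.

Next, write

$$G+\tfrac12\log q=\log\kappa_0-\tfrac12\log(1+t)-\tfrac12\log h-\tfrac12\log\frac{1+\kappa_1}q.$$

The right side is analytic in $\Omega$ and has bounded imaginary part. At $t=y$, this imaginary part is $\pi\xi(y)$. At $t=-y$, it is

$$\frac\pi2-\frac\pi2-\frac12\arctan v+\frac12\arctan v=0.$$

Applying (17) completes the proof of (8).

**Bounds on $\xi$.** Since $\sinh\eta\ge\eta$, both $v/(y-1)$ and $v/(y+1)$ lie in $[0,\eta/\pi]$. The mean value theorem gives $\Delta/(\pi^2+\eta^2)\le\xi\le\Delta/\pi^2$, where

$$\Delta=\eta-\frac{\pi vy}{\sinh^2\eta}=\frac2{\sinh^2\eta}\int_0^\eta\sinh^2u\,du.$$

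The integrand lies between $\sinh^2u\cosh u/\cosh\eta$ and $\sinh u\cosh u$. Hence $\frac23\tanh\eta\le\Delta\le1$, which proves (9).

**Location of the zero.** Equation (12) uses only (8), so we may apply it here. As $s\to\infty$, we have $\kappa_1=O(s^{-3/2})$, and therefore

$$g=\frac4\pi\cdot\frac{\sqrt s\,\arctan(1/\sqrt s)}{1+s}\,\big(1+O(s^{-3})\big).$$

Taking logarithms,

$$\log g=\log\frac4{\pi s}-\frac4{3s}+\frac{29}{45s^2}+O(s^{-3}).$$

Comparing the coefficients of $1/s$ and $1/s^2$ with those in (12) gives

$$\alpha=\frac43+\int_0^1\xi\,dz,\qquad \alpha^2-\beta^2=\frac{58}{45}+2\int_0^1z\,\xi\,dz.$$

By (9), we obtain $4/3\le\alpha\le1.435$ and $\beta^2\le\alpha^2-58/45$. Also $\beta>0$, because $\operatorname{Im}t_0>0$. Thus $\beta\le0.878$, and

$$(\alpha-0.1)^2-2.25\beta^2\ge2.91-0.2\alpha-1.25\alpha^2>0.$$

Finally,

$$|t_0|^2=1+\frac{4\alpha}{(\alpha-1)^2+\beta^2}\ge1+\frac4{2\alpha-2-13/(45\alpha)}\ge6.98>2.64^2.$$

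This proves (10). ∎

### B.3 Proof of Lemma 3

Let $V(a)$ be the normalized volume of a cap of angular radius $a$. Its boundary area is $V'(a)\propto\sin^{d-2}a$, so $V$ is log-concave. Put $\gamma=\sqrt{2\log m/d}\le1/4$ and $a_0=\arccos\gamma$. The standard cap bound (Ball, 1997, Lemma 2.2) gives $V(a_0)\le e^{-d\gamma^2/2}=1/m$.

We have $1/(d\gamma)\le\gamma$. On $[a_0-1/(d\gamma),a_0]$, it follows that $\cot a\le3\gamma$, and hence $V'(a)\ge e^{-3}V'(a_0)$. Therefore $V'(a_0)\le e^3d\gamma\,V(a_0)$. Using log-concavity for $a\ge a_0$ and monotonicity of $V'$ for $a\le a_0$, we obtain

$$V'(a)\le e^3d\gamma\,\big(V(a)+1/m\big)\qquad(0\le a\le\pi).$$

We may assume that the caps are distinct and that $E$ does not have full measure. Let their centers and radii be $o_j$ and $a_j$. Let $f_j$ be the fraction of the boundary of cap $j$ that lies outside all the other closed caps. The geodesic cone from $o_j$ over this exposed part has volume $f_jV(a_j)$.

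If $p$ lies in this cone, the triangle inequality shows that $j$ is the unique maximizer of $a_i-\operatorname{dist}(p,o_i)$. The cones are therefore disjoint, and $\sum_jf_jV(a_j)\le1$. The boundary of $E$ thus has area

$$\sum_jf_jV'(a_j)\le2e^3d\gamma.$$

By the Crofton formula, the expected number of times a uniform geodesic segment of length $\theta$ crosses this boundary is its area multiplied by $\theta\,\mathbb E|\sigma_1|$. Here $\sigma$ is uniform on the unit sphere of $\mathbb R^{d-1}$, so $\mathbb E|\sigma_1|\le(d-1)^{-1/2}$. The separation probability is at most

$$\frac{2e^3d\gamma\,\theta}{\sqrt{d-1}}\le C\theta\sqrt{\log m}.\qquad ∎$$
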